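# Reconstruction of a hidden Hamiltonian cycle within a constant number of queries of the information bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A Hamiltonian cycle on $n$ labeled vertices is hidden, and a query reveals whether a chosen set of vertices contains one of its edges. Counting shows that $\lg\frac{(n-1)!}{2}$ queries are necessary in the worst case. Earlier algorithms use $n\lg n+O(n)$ queries, which leaves a gap linear in $n$. We prove that a deterministic adaptive algorithm can reconstruct every hidden Hamiltonian cycle with at most $\lg\frac{(n-1)!}{2}+C$ queries, where $C$ is an absolute constant. The result concerns only the number of queries: the constant is large and the algorithm is not claimed to be computationally efficient.

## 1 Introduction

**Graph reconstruction** Let $\Omega$ be the family of Hamiltonian cycles on $V=\{1,\dots,n\}$, and let $H\in\Omega$ be hidden. A query is a set $Q\subseteq V$. Its answer is positive if $Q$ contains an edge of $H$, and negative otherwise. The problem models the ordering of the contigs of a circular genome by multiplex PCR. Every algorithm needs at least
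$$\lg|\Omega|=n\lg n-n\lg e-\tfrac12\lg n+O(1)$$
queries in the worst case.

Grebinski and Kucherov (1998) obtained an upper bound with leading term $2n\lg n$. Chang et al. (2011, Theorem 2.2) reduced it to $n\lg n+cn$ by means of affine planes. A bound of that form also follows from the theorem of Johann (2002) on finding several defective edges in a known graph. For general graphs with $m$ edges, Angluin and Chen (2008) used $O(m\lg n)$ queries, and Chang et al. (2014) used $m\lg n+10m+3n$. On Hamiltonian cycles all these bounds exceed the information bound by at least a linear term. We replace that term by a constant (Theorem 4.4).

**Balanced queries** The algorithm makes about $n\lg n$ queries, so it must divide the remaining cycles very accurately. We adjust a query by adding vertices that concern another unknown part of the cycle. The idea of searching for two unknowns together, to avoid rounding losses, is found in Chang and Hwang (1981). They located one defective in each of two disjoint sets of sizes $a$ and $b$ with $\lceil\lg ab\rceil$ tests. Our accounting is a volume argument in the manner of Berlekamp (1964). We also use the prefix codes of Shannon (1948), the sunflower lemma of Erdős and Rado (1960), and the standard device of searching for neighbors inside independent sets (see Angluin and Chen 2008).

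**Overview of the paper** Section 2 presents the subroutines. In Sect. 3 we construct, at constant loss, several large sets of vertices that the answers do not distinguish from one another. In Sect. 4 these sets are used up one vertex at a time. While they have size $s$, they allow us to adjust the probability of an answer with error $O(s^{-1.4})$, and the resulting losses have a finite sum.

**Notation** We write $\lg$ for $\log_2$, $N(Y)$ for the set of neighbors of $Y$ in $H$, and $x\sim X$ if $x$ has a neighbor in $X$. A set $Q$ *cuts* a set $Y$ if $\emptyset\ne Q\cap Y\ne Y$. We assume that $n$ is sufficiently large.

## 2 Balancing the queries

After $t$ queries, let $S\subseteq\Omega$ be the set of cycles consistent with the answers. A fact is *known* if it holds for every cycle in $S$. Each cycle carries a weight $w(H)\ge1$, initially $1$. Probabilities refer to the distribution on $S$ proportional to $w$. Let $f(Q)$ be the probability that $Q$ is positive, and let $p(uv)=\Pr(uv\in H)$, so that $\sum_v p(uv)=2$.

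Define the *excess*
$$\Phi=t+\lg\frac{w(S)}{|\Omega|}.$$
Initially $\Phi=0$, and always $t\le\lg|\Omega|+\Phi$. Our goal is to finish with $\Phi$ bounded above by a constant. The *loss* of an operation is the increase of $\Phi$. An answer of probability $p$ has loss $1+\lg p\le1$.

**Lemma 2.1** *(a) Suppose that $x$ is known to have exactly one neighbor in a union of $k$ sets known to be independent. This neighbor can be found with loss at most $k$.*

*(b) From any position, $H$ can be found with loss at most $6n$.*

*Proof* (a) At most $k-1$ queries identify a set containing the neighbor. We can then ask whether the neighbor belongs to any subset of this set. Following a Shannon code, we find a candidate of probability $p$ with at most $\lceil\lg(1/p)\rceil$ queries, and hence with loss at most $1$.

(b) Color the vertices greedily with three colors, testing each vertex against the first two classes. If both tests are positive, the vertex has no neighbor in the third class. This takes at most $2n$ queries. Find one edge with at most $n$ more. Then follow the cycle, applying (a) with $k=3$ to each new edge. ∎

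**Lemma 2.2** *Let $F$ be a set of pairs and $0<j\le n/2$. The fraction of $\Omega$ having at least $j$ edges in $F$ is at most $(16|F|/(jn))^j$.*

*Proof* We may assume that $16|F|\le jn$. Put $i=\lceil j\rceil$. Any $i$ given pairs lie in a fraction at most $2^i(n-1-i)!/(n-1)!\le(2e/(n-1))^i$ of the cycles. Multiply by $\binom{|F|}{i}\le(e|F|/i)^i$. ∎

An adversary might keep giving answers that provide information without bringing our current job closer to completion. The next subroutine limits this behavior.

A *task* is a job that is complete after at most $r\ge1$ *advances*. We have two ways to seek an advance.

- A *shortcut* always makes an advance, with loss at most a given $K\ge1$.
- A *trial* consists of at most $\ell$ *steps*. Given any $\tau\in[0.5,0.51]$, a step asks one query whose answers are labeled good or bad. Each good answer has probability at most $\tau+\eta$, and each bad answer has probability at most $1-\tau+\eta$. The trial *fails* and stops at the first bad answer. Otherwise it *succeeds*, and then it must make an advance.

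We call $\eta$ the *error* and always have $\eta\le0.01$. In particular, both answers to a step have probability at least $0.48$.

**Algorithm 1** RUN-TASK($\delta$)

```
1: σ ← δ
2: while the task is not complete do
3:   if σ ≥ K + 1 then take a shortcut and set σ ← σ − K
4:   else if Φ < −K then take a shortcut
5:   else
6:     β ← 2^(−ℓ) min(σ,1)/100
7:     run a trial, with τ = 1/2 + 2^(i−1) β in its i-th step
8:     if it succeeds then σ ← σ − 0.03 min(σ,1) else σ ← σ + 2β
9: end while
```

**Lemma 2.3** *Let $0<\delta\le1$. Suppose that a shortcut is always available, and that a trial is available whenever Algorithm 1 calls for one. Then the algorithm takes at most $r$ shortcuts and calls for*
$$N\le c_\ell\,\bigl(Kr+\lg(1/\delta)\bigr)$$
*trials, where $c_\ell$ depends only on $\ell$. If it starts with excess $\Phi_0$, it ends with*
$$\Phi\le\max(\Phi_0+\delta,\,K+2)+3\ell N\eta .$$

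*Proof* The error contributes at most $\lg(1+\eta/0.49)\le3\eta$ to the loss of each step. Apart from these contributions, a trial failing at step $j$ has loss at most
$$\sum_{i<j}\lg(1+2^i\beta)+\lg(1-2^j\beta)\le-2\beta .$$
A successful trial has loss at most $2^{\ell+1}\beta\lg e\le0.03\min(\sigma,1)$. Thus trials and line 3 increase $\Phi+\sigma$ only through the errors. We always have $0<\sigma\le K+2$, so $\Phi+\sigma\le K+2$ after line 4. This proves the bound on $\Phi$.

Put $\psi=\ln\sigma$ for $\sigma\le1$ and $\psi=\sigma-1$ for $\sigma\ge1$. A failure raises $\psi$ by at least $2^{-\ell}/100$. A success or a shortcut lowers it by at most $K$, and there are at most $r$ of these. Since $\psi$ starts at $\ln\delta$ and never exceeds $K+1$, the bound on $N$ follows. ∎

The bound on $N$ holds at every moment of the run, and it does not depend on $\eta$. Other operations may be performed between trials, provided that their positive losses are added to the bound on $\Phi$.

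Our first supply of steps comes from independent sets. Put $\alpha=10^{-5}$.

**Lemma 2.4** *For every $q\ge1$ there is a constant $\Lambda$ with the following property. Let $A,X,D,W$ be disjoint sets of vertices such that:*

1. *$X\cup D$ is known to be independent, $|D|\ge1000\sqrt n$, and $|A\cup X|\le\alpha|D|$;*
2. *the expected number of edges between $A$ and $D$ is at most $2$;*
3. *it is known that at least $|D|$ edges join $D$ to $W$;*
4. *$t-\Phi+\lg\max w\le q|D|$.*

*Put $\mu=0.01$. For every $a\in[f(A\cup X)+\mu,\,1/2]$ there are $T\subseteq W$ and $D'\subseteq D$ with $|T|\le80n/|D|$ and*
$$|f(A\cup X\cup T\cup D')-a|\le\Lambda/|D| .$$
*If $|A|=1$ and $X$ is known to have no neighbor in $W$, the same holds with $\mu=2000n/|D|^2$.*

*Proof* Write $d=|D|$ and $\lambda=2^{4q+8}$. By condition 4, every set $\mathcal E$ of cycles has probability at most $2^{qd}|\mathcal E|/|\Omega|$.

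At most $2d^2/\lambda$ pairs $uv$ with $u\in D$ satisfy $p(uv)>\lambda/d$. By Lemma 2.2, $H$ contains at least $d/4$ of them with probability at most $2^{qd}(128/\lambda)^{d/4}\le0.01$. By condition 2, at most $2d/\lambda$ vertices $u\in D$ satisfy $\Pr(u\sim A)>\lambda/d$, and they meet at most $d/4$ edges. Call an edge $uv$ with $u\in D$ and $v\in W$ *usable* if both $p(uv)$ and $\Pr(u\sim A)$ are at most $\lambda/d$. With probability at least $0.99$ there are at least $d/2$ usable edges, and these have at least $d/4$ distinct ends in $W$.

Put each vertex of $W$ into $T$ independently with probability $20/d$. Let $\lambda'=4000(\lambda+40)$ and
$$D^*=\Bigl\{u\in D:\ \Pr(u\sim A)\le\lambda/d,\ \sum_{v\in T}p(uv)\le\lambda'/d\Bigr\}.$$
Fix a cycle with at least $d/2$ usable edges. The set $T$ misses all their ends with probability at most $e^{-5}<0.01$. For a usable edge $uv$, the expectation of $\sum_{v'\in T}p(uv')$ given $v\in T$ is at most $(\lambda+40)/d$. Hence some usable edge has $v\in T$ and $u\notin D^*$ with probability at most $2d\cdot(20/d)(\lambda+40)/\lambda'=0.01$. Averaging over cycles, the mean of $1-f(T\cup D^*)$ is at most $0.03$. So $f(T\cup D^*)\ge1/2$ except with probability $0.06$.

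For each cycle, the mean number of edges that lie in $A\cup X\cup T$ and meet $T$ is at most $40\alpha+400n/d^2$. In the special case it is at most $40/d+400n/d^2$. In both cases it is at most $\mu/4$. The mean of $|T|$ is at most $20n/d$. Since $0.06+1/4+1/4<1$, Markov's inequality gives a set $T$ with
$$|T|\le80n/d,\qquad f(A\cup X\cup T)\le f(A\cup X)+\mu,\qquad f(T\cup D^*)\ge1/2 .$$
Add the vertices of $D^*$ to $A\cup X\cup T$ one at a time. As $X\cup D$ is independent, each raises $f$ by at most $(\lambda+\lambda')/d$. Take $\Lambda=\lambda+\lambda'$. ∎

Unless stated otherwise we use $W=V\setminus(A\cup X\cup D)$, for which condition 3 follows from condition 1. If $f(A\cup X)\le0.45$, the choice $a=1-\tau$ gives a step with error $\Lambda/|D|$ whose good answer is the negative one. We call it a *padded test* of $(A,X)$.

## 3 Constructing reserves

A position is *prepared*, with $k$ cells and $M$ reserves of size $s$, if the following hold. All weights are $1$, and $V$ is partitioned into $k$ *cells* known to be independent. There are sets $Y_1,\dots,Y_M$ of size $s$, called *reserves*, and pairwise disjoint unions of cells $Z_1,\dots,Z_M$, called *zones*, such that for every $i$:

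- (R1) $Y_i$ lies in one cell, and $N(Y_i)$ is known and has $2s$ elements;
- (R2) every vertex within distance two of $Y_i$ is known to lie in $Z_i$;
- (R3) $S$ is invariant under all permutations of $Y_i$.

**Lemma 3.1** *For every $M$ there are positive constants $\gamma,k_0,C_0$ and an algorithm that ends with $\Phi\le C_0$ and either finds $H$ or reaches a prepared position with at most $k_0$ cells and $M$ reserves of size at least $\gamma n$.*

*Proof* There are four stages. We choose a small constant $\varepsilon$ in Stage 1 and a large constant $R$ after Stage 3. Put $d=\lfloor\varepsilon n\rfloor$. All tasks in this proof have $K=1$.

Twice we shall *mark* a set of at most $2^{-t-6n}|\Omega|$ cycles, which means setting their weights to $2^{6n}$. This raises the excess to at most $\max(\Phi,0)+1$.

**Stage 1: a large independent set.** Fix a set $U$ of $\lfloor n/400\rfloor$ vertices. We grow a known independent set $I\subseteq U$ until $|I|\ge5d$. The implied constants in this stage do not depend on $\varepsilon$.

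Put $m=|I|$, $m_0=3000\sqrt n$ and $\ell=5/\alpha$. Consider a random set $A\subseteq U\setminus I$ of size $\lfloor cn/\max(m,m_0)\rfloor$. For any cycle in $S$, the mean number of edges in $I\cup A$ is $O(m|A|/n+|A|^2/n)=O(c)$. Fix the absolute constant $c$ so small that this is at most $3^{-\ell}/4$, and take $\varepsilon<c/5$. At every moment there is then a nonempty set $A$ of this size, called a *batch*, for which the expected number of edges of $H$ in $I\cup A$ is at most $3^{-\ell}/4$.

An advance adds a batch to $I$. A shortcut queries $I\cup A$, and repeats with a newly chosen batch until the answer is negative. Each positive answer has probability at most $1/4$, so it lowers $\Phi$ by at least $1$. The shortcut therefore terminates with loss at most $1$.

For a trial, divide $I$ into two nearly equal halves and each half into $\ell/2$ nearly equal parts. Choose a batch $A$. For each part $X$, make a padded test of $(A,X)$ with the other half as $D$. Each answer multiplies expectations by less than $3$, so the expected number of edges in $I\cup A$ stays at most $1/4$. If all answers are negative, $I\cup A$ is independent. We check condition 4 of Lemma 2.4 below.

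First reach $m\ge m_0$ by $O(1)$ shortcuts. For $j=0,1,\dots$, task $j$ is to reach $m\ge\min(2^{j+1}m_0,5d)$. It needs $O(4^j)$ advances, and we run it with $\delta=2^{-j}$. Let $t'$ count all queries so far except the positive ones in shortcuts. During task $j$, Lemma 2.3 gives $t'=O(4^j)=O(m^2/n)$. Also $\Phi\le t'-(t-t')$, that is,
$$t\le2t'-\Phi. \tag{1}$$
During a trial $\Phi\ge-1-\ell$. Hence $t-\Phi=O(m)$, which is condition 4 with an absolute constant $q$.

The errors in task $j$ total $O(4^j/(2^j\sqrt n))$, and their sum over $j$ is $O(1)$. Thus the stage ends with $\Phi\le O(1)$. The sets $T$ used in padded tests contain $\sum_jO(2^j\sqrt n)=O(\varepsilon n)$ vertices in all. For small $\varepsilon$, at most $n/200$ vertices have appeared in queries, and $t'\le n/2$.

If now $\Phi\le-6n$, finish by Lemma 2.1(b). Otherwise $t\le7n$ by (1). Trim $I$ to size $5d$ and divide it into sets $D_1,\dots,D_5$ of size $d$.

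Partition $V$ into $O(1/\varepsilon)$ intervals of length at most $\alpha d/2$, called *blocks*. Mark every cycle in which at least $n/100$ vertices have both neighbors in one block. To count these cycles, list the vertices in cyclic order. At least $n/100-2$ entries lie in the same block as the entry two places earlier. The fraction of such lists is at most
$$2^n\varepsilon^{n/100-2}n^n/n!\le(2e)^n\varepsilon^{n/100-2}.$$
This is at most $2^{-13n}$ for small $\varepsilon$, as required. We now fix $\varepsilon$.

The remaining stages consist of a bounded number of tasks. Each has $r=O(n)$, $\ell\le2$, $\delta=1$, and shortcuts consisting of one query. Hence $t=O(n)$ throughout, and condition 4 holds in all trials with $|D|=d$ and a constant $q$. All errors will be $O(1/n)$, so $\Phi\le O(1)$ at the end of every task.

**Stage 2: a coloring.** We extend $D_1,\dots,D_5$ to five independent classes $I_1,\dots,I_5$, treating the remaining vertices in increasing order. A *piece* is a nonempty intersection of a block with some $D_i$ or some $I_i\setminus D_i$. For each piece $X$, fix a set $D(X)$ among $D_1,\dots,D_5$ that is disjoint from $X$ and has independent union with it. We may use $D_i$ if $X\subseteq I_i\setminus D_i$, and any other $D_j$ if $X\subseteq D_i$. Padded tests on subsets of $X$ use $D=D(X)$.

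A pair $(x,X)$ is *settled* if $\Pr(x\sim X)\in\{0,1\}$. In Stages 2 and 3, an advance settles a pair, and a shortcut queries $\{x\}\cup X$.

Let $x$ be the next vertex. At most four pieces satisfy $\Pr(x\sim X)>0.45$, so some class contains no such piece. If all pieces of that class have probability $0$, put $x$ into it. Otherwise a padded test of $(\{x\},X)$, for an unsettled piece $X$ of that class, is a trial.

When the coloring is complete, partition $V$ into $R$ intervals of length at most $\lceil n/R\rceil$. The cells are their nonempty intersections with the pieces. Let $k$ be the number of cells.

**Stage 3: separating the two neighbors.** A vertex is *settled* if all its pairs are settled. The task is to leave at most $\alpha d$ vertices unsettled.

Call a pair $uv$ *heavy* if $p(uv)>\lambda/n$. There are at most $n^2/\lambda$ heavy pairs. Apply Lemma 2.2 with $j=\alpha d/400$, together with condition 4. For a large constant $\lambda$, the expected number of heavy edges at the start of a trial is at most $j+1$. So at most $200(j+1)\le\alpha d$ vertices meet a heavy edge with probability greater than $0.01$. While the task is incomplete, we can therefore choose an unsettled pair $(x,X)$ whose vertex $x$ meets a heavy edge with probability at most $0.01$.

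We claim that for $0\le a\le\Pr(x\sim X)-0.03$ there is a set $B\subseteq X$ that cuts at most $53\sqrt R$ cells and satisfies
$$a-\lambda/n\le\Pr(x\sim B)\le a. \tag{2}$$
Let $X^\circ=\{u\in X:p(xu)\le\lambda/n\}$, so that $\Pr(x\sim X^\circ)\ge a+0.02$. At most $2\sqrt R$ cells $C\subseteq X$ have $\Pr(x\sim C)>R^{-1/2}$. Start with $B=\emptyset$. Add the vertices of $X^\circ$ in these cells one at a time, and then the other cells of $X$ one at a time. Stop just before $\Pr(x\sim B)$ exceeds $a$.

If we stop at a single vertex, (2) holds. Otherwise the deficit is below $R^{-1/2}$. As long as $\Pr(x\sim B)\le a$, the union bound gives a cell $C$ for which adding $C\cap X^\circ$ gains at least $0.02/R$. Add such sets, vertex by vertex, again stopping just before exceeding $a$. At most $50\sqrt R+1$ further cells are involved. This proves the claim.

The trial depends on $\rho=\Pr(x\sim X)$.

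- If $\rho\le0.45$, make a padded test of $(\{x\},X)$.
- If $\rho\ge0.54$, take $B$ with $a=\tau$ and query $\{x\}\cup B$. The good answer is the positive one.
- Otherwise take $B$ with $a=0.4$ and make a padded test of $(\{x\},B)$. After a negative answer, $\Pr(x\sim X)\le(0.14+\lambda/n)/0.48<0.45$. Follow it with a padded test of $(\{x\},X)$.

In every case a successful trial settles the pair.

Call $x$ and the vertices of $T$, if any, the *centers* of a query of Stage 2 or 3. All other vertices of the query outside $I$ lie in one class. The query cuts $O(\sqrt R)$ cells outside $I$. For Stage 2 this is because the current piece is an initial segment of a final piece.

Let $F$ consist of all pairs $vu$ such that some query of these stages has center $v$ and cuts the cell of $u$, where $u\notin I$. Then $|F|=O(n^2/\sqrt R)$. Neither this implied constant nor the one in the present bound $t=O(n)$ depends on $R$. By Lemma 2.2, we may fix $R>200M$ so large that at most $2^{-t-6n}|\Omega|$ cycles have $n/100$ or more edges in $F$. Mark these cycles.

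**Stage 4: choosing the reserves.** From now on, "settled" refers to the end of Stage 3. A settled vertex is *separated* if its neighbors lie in different pieces. Let $V_0$ consist of the vertices queried in Stage 1, the unsettled vertices, and the settled vertices adjacent to $I$. This is a known set of size at most $n/200+11d\le n/100$.

Suppose that $x$ is separated, $X$ is a piece adjacent to it, and the candidates for its neighbor in $X$ are partitioned into boundedly many parts. We can determine the part containing that neighbor as follows. An advance eliminates a part. Choose a part $X'$ with $0<\Pr(x\sim X')\le1/2$. A shortcut queries $\{x\}\cup X'$.

For a trial, let $W$ consist of the settled vertices other than $x$ that are adjacent to $D(X)$ but not to $X$. At least $2d-4\alpha d-2\ge d$ edges join $D(X)$ to $W$. Put $\mu=2000n/d^2$. If $\Pr(x\sim X')\le1-\tau-\mu$, use the special case of Lemma 2.4 with $a=1-\tau$, the negative answer being good. Otherwise query $\{x\}\cup X'$ and call both answers good. The error is $O(1/n)$.

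We apply this procedure three times.

(a) For every separated vertex, find the cells of its two neighbors.

Call a vertex $z$ *clean for* a cell $C$ if $z$ is separated, $z\notin V_0$, and no query of Stage 2 or 3 with center $z$ cuts $C$.

(b) For every separated vertex $y$, in a cell $C$ say, and for each of its two neighbors $z$, find whether $z$ is clean for $C$. If it is, find also the pair of cells containing the neighbors of $z$. By (a), this amounts to locating $z$ in a known partition of its cell.

Call $y$ *regular* if it is clean for the cells of both its neighbors and both neighbors are clean for its cell. The *type* of a regular vertex $y$ is the sequence of cells of the five consecutive vertices with $y$ in the middle, up to reversal. The regular vertices and their types are now known.

Suppose that $S$ contains an unmarked cycle. In that cycle at most $2n/100$ vertices lie in $V_0$ or are not separated, and at most $n/100$ edges lie in $F$. So at most $8n/100$ vertices are not regular. Consequently, if fewer than $n/2$ vertices are regular, every cycle in $S$ is marked. In that case resetting all weights to $1$ lowers $\Phi$ by $6n$, and we finish by Lemma 2.1(b).

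Otherwise put $s=\lceil n/(4k^5)\rceil$. The types with at least $s$ vertices account for at least $n/4$ vertices. A given cell occurs in the types of at most $5\lceil n/R\rceil$ vertices. Since $25M\lceil n/R\rceil<n/4$, we can greedily choose $M$ such types, no two of which share a cell. Let $Y_i$ be any $s$ vertices of the $i$th type, and let $Z_i$ be the union of the cells of that type.

(c) For every separated vertex with a neighbor in the cell of some $Y_i$, find whether that neighbor lies in $Y_i$.

Reset all weights to $1$. Every vertex of $N(Y_i)$ is separated, so it has exactly one neighbor in the cell of $Y_i$. Thus (R1) and (R2) hold.

It remains to prove (R3). Let $Y$ be a reserve, and let $N_1,N_2$ be the parts of $N(Y)$ in its two neighboring cells. The edges at $Y$ form perfect matchings from $Y$ to $N_1$ and to $N_2$. Permuting $Y$ changes only these matchings. It can change the answer to a query $Q$ only if $Q$ cuts both $Y$ and some $N_j$. We show that no query did so.

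The sets $Y$ and $N_j$ avoid $V_0$, so the queries of Stage 1 miss them. They also lie in different classes. If a query of Stage 2 or 3 cut both, it would have a center in one of them and would cut the cell of the other. This contradicts regularity.

A query of Stage 4 has the form $\{x\}\cup X'$ outside $V_0$. If it cut both sets, then $x$ would lie in one and $X'$ would cut the other. In (a), $X'$ is a cell, so this is impossible. In (b), all vertices of the other set are clean for the cell of $x$ and have the same pair of neighboring cells, so they lie in one part. In (c), $X'$ is a reserve or its complement in its cell. As the zones are disjoint, it cuts neither $Y$ nor $N_j$. This proves (R3). ∎

## 4 Reconstructing Hamiltonian cycles

Let $c_3$ be the constant of Lemma 2.3 for $\ell=3$, and put
$$h=\lceil4000c_3\rceil+3,\qquad M=8h.$$
Start from a prepared position with $k$ cells and $M$ reserves of size $s_1\ge\gamma n$, and put $L=\lceil1/\gamma\rceil$. The reserves will shrink. All estimates below assume that their sizes exceed a large constant depending on $h,k,L$.

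For each reserve choose an *anchor* $z_i\in N(Y_i)$, and let $\xi_i$ be its unknown neighbor in $Y_i$. For $B\subseteq Y_i$, the query $\{z_i\}\cup B$ asks whether $\xi_i\in B$. By (R2), its union with a query $Q$ that avoids $Z_i$ is positive exactly when $Q$ is positive or $\xi_i\in B$.

Every query below that meets $Y_i$ contains $z_i$ and no other vertex of $N(Y_i)$. Consider the orbit of $H$ under the product of the symmetric groups of the reserves. The answer to a query is determined by this orbit and by the variables $\xi_i$ of the reserves it meets. Within an orbit, all tuples $(\xi_1,\dots,\xi_M)$ are equally frequent. By (R3), we may therefore regard the $\xi_i$ as independent uniform variables, independent of the orbit, and then condition on the answers received.

When $\xi_i$ has been found, we delete it from $Y_i$, find its other neighbor, and choose a new anchor. All earlier answers are determined by the new orbit and the other variables. So the same description remains valid, with no condition on the new $\xi_i$. Properties (R1) and (R2) persist with the new size.

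**Helpers** Take two reserves of size $s$ with variables $\xi,\xi'$. Suppose that the only conditions on these variables are that $(\xi,\xi')$ lies in a box $U\times U'$ and that
$$\xi\in U_1\quad\text{or}\quad\xi'\in U_1', \tag{3}$$
where $U_1\subseteq U$, $U_1'\subseteq U'$ and $|U_1'|=\lceil\sqrt s\,\rceil$. Give each value of $\xi$ the *mass* $|U'|$ if it lies in $U_1$, and the mass $\lceil\sqrt s\,\rceil$ if it lies in $U\setminus U_1$. The distribution of $\xi$ is proportional to mass.

We call $\xi$ a *helper* if the total mass is at least $s^{1.99}$ and $|U\setminus U_1|\ge s^{0.8}$. We designate $\lceil s^{0.8}\rceil$ elements of $U\setminus U_1$ as its *grains*. The grains allow finer adjustments than a uniform variable on $s$ values would.

**Lemma 4.1** *Let $B$ be a set of values of a helper, with mass at least $s^{1.9}$ and with $g\ge s^{0.7}$ grains. For every $a$ between $0$ and the mass of $B$, there is a partition $B=B_1\cup B_2$ in which the mass of $B_1$ is within $\lceil\sqrt s\,\rceil$ of $a$, and each part of mass at least $s^{1.9}$ has at least $g/3$ grains.*

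*Proof* By symmetry we may assume that $a$ is at most half the mass of $B$. The grains have total mass at most $4s^{1.3}$. If $a\ge s^{1.4}$, first put $\lceil g/3\rceil$ grains into $B_1$. In either case, add values that are not grains as long as the mass stays at most $a$. The deficit is then below $s$, and at most $\sqrt s$ further grains reduce it below $\lceil\sqrt s\,\rceil$. At least $g-\lceil g/3\rceil-\sqrt s\ge g/3$ grains remain for $B_2$. ∎

**Searches** A *search* finds the neighbor of a vertex $x$ in a set of $O(s)$ candidates, where $x$ is known to have exactly one neighbor in that set. A *question* is a query that meets at most two zones and is positive with probability at most $1/2$. Helpers will be used to obtain the answers to questions. The next lemma shows that few questions are needed.

**Lemma 4.2** *A search can be carried out with $O(\sqrt{\lg s})$ questions, some queries whose answers have probability exactly $1/2$, and one increase of the weights with loss $O(s^{-2})$. The factor applied to the weights depends only on the neighbor sought.*

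*Proof* While two cells may contain the neighbor, ask about the candidates in the less probable one. This identifies the cell with at most $k$ questions. Within the cell, any division of the candidates into two sets is decided by a question about the less probable set.

Discard candidates of probability $0$. Scale the weights up so that the total weight of each candidate is rounded up to a multiple of $w(S)/s^4$. The loss is $O(s^{-2})$, and in this unit the candidates have integer weights between $1$ and $s^4$.

The sunflower lemma (Erdős and Rado 1960) states that any family of more than $g!(b-1)^g$ sets of size $g$ contains $b$ sets whose pairwise intersections are all equal. Removing this common intersection leaves $b$ disjoint *petals*.

Put $g=\lceil\sqrt{\lg s}\,\rceil$ and $G=2g^2s^{5/g}$. Given $m\ge2G$ candidates, choose a power of two $b$ with $m/G<b\le2m/G$. The $g$-subsets of the candidates have at most $s^5$ different weights, and
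$$\binom mg s^{-5}\ge(m/g)^gs^{-5}\ge(gb)^g>g!(b-1)^g .$$
So there are $b$ nonempty petals of equal weight, each of size at most $g$. Remove their union and call it a *bundle*. Repeat until fewer than $2G$ candidates remain, and make each of these a bundle with one petal. There are $O(G\lg s)=2^{O(\sqrt{\lg s})}$ bundles.

Identify the bundle with $O(\sqrt{\lg s})$ questions by halving the list of bundles. Identify the petal by halving the list of petals; each of these queries has probability exactly $1/2$. Finally, identify the neighbor with at most $\lceil\lg g\rceil$ questions. ∎

At the end of a search the weights are constant on $S$, and we reset them to $1$.

**Rounds** Divide the reserves into two teams, each consisting of $2h$ pairs. In a round one team is *active* and the other is *passive*, and the roles alternate. Let $s$ denote the size of the active reserves. An edge is *listed* once it has been found by a search.

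**Algorithm 2** ONE-ROUND

```
1: for each passive reserve Y_i do
2:   search for y = ξ_i and delete y from Y_i
3:   search for the other neighbor of y, and choose a new anchor
4: end for
5: search for L unlisted edges of H − (Y_1 ∪ … ∪ Y_M),
   or for all of them if fewer remain
6: turn h pairs of passive reserves into helpers
```

In line 3 the candidates lie in the former set $N(Y_i)$. In line 5 the graph is a forest with known degrees, by (R1) and (R2). If it has an unlisted edge, we therefore know a vertex $x$ incident with exactly one such edge. The candidates are the other vertices of the forest that meet one of its unlisted edges, excluding any listed neighbor of $x$.

After $j$ rounds the forest has at most $\max(0,n-jL)$ unlisted edges, while $s\ge s_1-j$. So it has at most $Ls$ unlisted edges, and every search has $O(s)$ candidates. In line 6 the passive reserves have size $s'\in\{s-1,s\}$.

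**Lemma 4.3** *From a prepared position as above with excess $\Phi_0$, the cycle can be found with final excess at most $\max(\Phi_0,0)+O(1)$, where the constant depends only on $k$ and $\gamma$.*

*Proof* We perform rounds until $s$ falls below a large constant. Only $O(1)$ edges of $H$ are then unlisted, and $O(1)$ queries on pairs find them.

A round whose active team has $h$ helpers is run as a task with $\ell=3$ and $\delta=s^{-2}$. Put $\kappa=\lfloor(\lg s)/1000\rfloor$. The searches follow Lemma 4.2.

In line 6 we treat one pair at a time. Its variables are uniform on a box $U\times U'$, initially the full box. We pose the question (3), with $|U_1'|=\lceil\sqrt{s'}\,\rceil$ and with $U_1$ chosen so that its probability lies in $[0.44,0.45]$. A negative answer leaves the box $(U\setminus U_1)\times(U'\setminus U_1')$, and we try again. After $\kappa$ negative answers we abandon the pair. Until then $|U|\ge(s')^{0.999}$ and $|U'|\ge s'/2$, so a positive answer produces a helper.

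An advance is the answer to a question of a search, the production of a helper, or the answer to one of at most $h$ extra questions described below. Thus $r=O(\sqrt{\lg s})$.

*Trials.* A helper $\xi$ is *free* if it is distributed in proportion to mass on a known set $B$, independently of the orbit and of the variables of all other pairs. Let $E$ be the event that the current question is positive, and let $p=\Pr(E)\le1/2$. Choose a free helper whose zone the question avoids. For a partition $B=B_1\cup B_2$, one query asks
$$E\quad\text{or}\quad\xi\in B_1. \tag{4}$$
A negative answer has probability $(1-p)\Pr(\xi\in B_2)$. It shows that $E$ is false and leaves the helper free on $B_2$.

After a positive answer the helper is *tied*: either $\xi\in B_1$, or $\xi\in B_2$ and $E$ holds. Conditioned on either alternative, the helper is free. In the first alternative, the orbit and the other pairs have the distribution they had before the query. In the second, they have that distribution conditioned on $E$.

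We use three kinds of steps, with partitions supplied by Lemma 4.1.

- *Untying.* Let $\xi\in B_j$ be the more probable alternative. If its probability is at most $\tau$, ask whether it holds and call both answers good. Otherwise ask whether $\xi\in B'$, where $B'\subseteq B_j$ has probability $\tau$ up to the error, and call the positive answer good. A good answer frees the helper, and either proves $E$ or restores the question with its former probability. A bad answer leaves the helper tied, with $B_j\setminus B'$ in place of $B_j$.
- *Answering.* If $p\ge1-\tau$, ask the question itself and call both answers good. Otherwise ask (4), with a negative answer of probability $\tau$ up to the error, and call that answer good.
- *Building.* For a question of line 6, ask (4) with a positive answer of probability $\tau$ up to the error, and call that answer good.

A trial begins with an untying step if the helper in use is tied. If this proves $E$, the trial has succeeded. If the question is still open and the helper is free, the trial continues with an answering step. For a question of line 6, it continues instead with a building step followed by an untying step. After a good answer to the building step, the alternative in which $E$ holds has probability at least
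$$\frac{0.44}{0.56}\cdot\frac{0.48}{0.52}>0.51 .$$
So a good answer to the final step proves $E$. Every successful trial therefore makes an advance.

A helper is retired after serving in $\kappa$ trials. If it is then tied, we suspend the current question and pose the extra question whether its less probable alternative holds. This is handled in the same way with the other helpers. Its answer either proves the suspended event or restores the suspended question.

*Shortcuts.* A shortcut completes the round. It first removes all ties with at most $h$ direct queries. It then finishes the at most $8h+L$ searches by Lemma 2.1(a). Finally it builds the missing helpers, in pairs that have not been abandoned, by asking (3) directly with $|U\setminus U_1|=\lceil(s')^{0.8}\rceil$. It stops building at the first negative answer. The total loss is at most
$$K=2h+k(8h+L).$$
A negative answer in the last part has probability at most $s^{-0.1}$. If one occurs, the loss is at most $K-0.1\lg s\le0$, and we perform the whole next round in this direct manner. We continue until a round produces $h$ helpers or the rounds end. The entire sequence counts as one shortcut, of loss at most $K$. The very first round, which has no helpers, is also done by a shortcut.

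*Supply.* By Lemma 2.3, a round calls for at most
$$c_3(Kr+2\lg s)\le3c_3\lg s\le(h-3)\kappa$$
trials. So at least three helpers are never retired. A question meets at most two zones, so a suitable free helper exists whenever one has to be chosen. Likewise, fewer than $h$ of the $2h$ passive pairs are abandoned.

*Errors.* A helper takes part in at most $3\kappa$ steps, and each answer in a step has probability at least $0.48$. Until it is retired, all other queries and changes of weights occur while it is free, and they do not alter its distribution. Hence the probability of any set of its values is at most $0.48^{-3\kappa}$ times its initial probability.

Every set that we partition has current probability at least $1/2$. Its mass is therefore at least $\frac12\,0.48^{3\kappa}s^{1.99}\ge s^{1.9}$. The sets from which it was obtained are larger still, so it has at least $3^{-3\kappa}s^{0.8}\ge s^{0.7}$ grains. By induction on the steps, Lemma 4.1 always applies, and the error is at most $\lceil\sqrt s\,\rceil/s^{1.9}\le2s^{-1.4}$.

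*Total loss.* Queries of probability exactly $1/2$ have no loss. By Lemmas 2.3 and 4.2, a task starting with excess $\Phi$ and reserves of size $s$ ends with excess at most
$$\max(\Phi,K+2)+O(s^{-1.4}\lg s).$$
Each value of $s$ occurs in at most two rounds, and $\sum_s s^{-1.4}\lg s$ converges. The lemma follows. ∎

We can now compare the algorithm with the information bound.

**Theorem 4.4** *There is an absolute constant $C$ such that, for every $n\ge3$, a deterministic adaptive algorithm reconstructs every hidden Hamiltonian cycle on $n$ vertices with at most*
$$\lg\frac{(n-1)!}{2}+C$$
*queries. Hence the optimal worst-case number of queries is $n\lg n-n\lg e-\frac12\lg n+O(1)$.*

*Proof* For bounded $n$, query all pairs. For large $n$, apply Lemma 3.1 with $M=8h$ and then, if the cycle has not yet been found, Lemma 4.3. The number $M$ is absolute, so all resulting constants are absolute. The algorithm ends with $\Phi\le C$, and thus with $t\le\lg|\Omega|+C$. Random choices served only to prove that suitable queries exist, and the algorithm may always take the first suitable one. The last assertion follows from the information bound and Stirling's formula. ∎

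## 5 Concluding remarks

The information bound holds for arbitrary yes-or-no questions. It also bounds the expected number of questions of an always correct randomized algorithm on its worst input. By Theorem 4.4, neither more general questions nor randomization of this kind can save more than a constant number of queries for Hamiltonian cycles.

We have made no attempt to reduce the constant $C$, and choosing a query may require examining all consistent cycles. The least possible additive constant, and whether a polynomial-time algorithm can attain a constant, are left open.
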